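\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\lm}{\operatorname{lm}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sch}{\operatorname{Sch}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{The characteristic polynomial over large fields in the time of\\
matrix multiplication, without assuming $\omega>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

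\begin{document}
\maketitle

\begin{abstract}
Let $\MM(n)$ bound the cost of multiplying $n\times n$ matrices, and assume only
that $\MM(n)/n^2$ is nondecreasing. We compute the characteristic polynomial of
an $m\times m$ matrix deterministically in $O(\MM(m))$ field operations, given
$m$ distinct nonzero elements of the field. Over smaller fields the cost is
$O(\MM(m)\log\log m)$. Earlier bounds without logarithmic factors require a
multiplication exponent $\omega>2$. When $\omega>2$, we reach $O(m^\omega)$ over
every field with schoolbook polynomial arithmetic. The proof reduces the
characteristic polynomial to Gaussian elimination, and Gaussian elimination to
matrix multiplication.
\end{abstract}

\section{Introduction}

Problems of dense linear algebra are commonly measured against matrix
multiplication. For the characteristic polynomial, Neiger and Pernet
\cite[Thm.\,1.1]{NP21} gave a deterministic algorithm of cost $O(m^\omega)$,
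from any multiplication algorithm of cost $O(m^\omega)$ with $\omega>2$. The
strict inequality is the only hypothesis of their theorem. It makes several
geometric sums converge, and it is already present in the reduction of Gaussian
elimination to multiplication \cite{BH74}. It excludes costs such as $m^2$ or
$m^2\log m$, which may occur if the exponent of matrix multiplication is $2$.
We remove this hypothesis for all fields with more than $m$ elements.

\begin{theorem}\label{thm:main}
Let $\K$ be a field. Suppose that a subroutine multiplies $n\times n$ matrices
over $\K$ in at most $\MM(n)$ operations, where $\MM(n)/n^2$ is nondecreasing.
The characteristic polynomial of a matrix in $\K^{m\times m}$ can be computed
deterministically in
\begin{enumerate}[(i)]
\item $O(\MM(m))$ operations, if $m$ distinct nonzero elements of $\K$ are given;
\item $O(\MM(m)\log\log m)$ operations, over any field;
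\item $O(\MM(m))$ operations, over any field and with schoolbook polynomial
multiplication only, if $\MM(n)/n^\beta$ is nondecreasing for some fixed $\beta>2$.
\end{enumerate}
\end{theorem}

Item (i) covers every infinite field. There it is optimal, since a determinant
algorithm yields a multiplication algorithm with the same order of cost
\cite{BS83}, \cite[Sec.\,16.4]{BCS97}. All multiplication algorithms known today
have exponent above $2$, and with them (i) gives the same bound as \cite{NP21}.
What improves is the reduction. Charging $n^2$ for each product of dimension $n$
in our analysis shows that the algorithm of (i) consists of products of
dimensions $n_1,n_2,\ldots$ with $\sum_i n_i^2=O(m^2)$, and of $O(m^2)$ other
operations. The reduction is thus linear in the size of the input.

Item (iii) contains \cite[Thm.\,1.1]{NP21}. It also shows that fast polynomial
multiplication is unnecessary, a question raised in \cite[Sec.\,1.6]{NP21}.
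For fields with at most $m$ elements we fall short of removing the hypothesis
entirely, by the factor $\log\log m$ in (ii).

\paragraph{Outline}
The remainder of the introduction fixes the cost model, reviews earlier work,
and states the two reductions behind Theorem~\ref{thm:main}.
Section~\ref{sec:prelim} collects facts on polynomial matrices, and
Section~\ref{sec:det} reduces their determinants to elimination. Elimination is
treated over all fields in Section~\ref{sec:tiles} and over large fields in
Section~\ref{sec:large}.

\subsection{Framework for complexity bounds}

We count additions, subtractions, multiplications, inversions and zero tests in
$\K$. Implied constants do not depend on $\K$, and logarithms are in base $2$.
We take $\MM(1)\ge1$, so that $\MM(n)\ge n^2$. Multiplying by blocks allows us to
replace $\MM(n)$ by a constant multiple of $\min_{k\le n}(n/k)^3\MM(k)$. This
preserves the monotonicity of $\MM(n)/n^\beta$ for $2\le\beta\le3$, so we may
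assume $\MM(2n)\le8\,\MM(n)$.

The \emph{row rank profile} of a matrix $A$ is the set of indices of the rows
that are not combinations of earlier rows. By \emph{elimination} we mean
computing this set $I$, a set $J$ of columns such that $A_{I,J}$ is invertible,
and $A_{I,J}^{-1}$. Rectangular matrices are padded with zeros.

Polynomials are multiplied by one of three methods, to which we attach a
function $\PP$ and an exponent $\gamma\le2$:
\[
\begin{array}{l|ccc}
 & \text{schoolbook} & \text{Karatsuba} & \text{Cantor--Kaltofen \cite{CK91}}\\\hline
\PP(d) & d^2 & d^{\log 3} & d\log^2(2d)\log\log(4d)\\
\gamma & 2 & \log 3 & 3/2
\end{array}
\]
There is a constant $c_0$ with $\PP(cd)\le c_0c^\gamma\PP(d)$ for $c,d\ge1$.
Each method accepts matrix coefficients and multiplies $n\times n$ polynomial
matrices of degree $d$ in $O(\MM(n)\PP(d))$ operations. The same bound covers a
binary recursion with $O(2^i)$ products in degree $\lceil d/2^i\rceil$ for each
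$i\le\lceil\log d\rceil$.

\subsection{Previous work}

For $\omega>2$, the characteristic polynomial was computed in
$O(m^\omega\log m)$ operations by Keller-Gehrig \cite{KG85}, in expected
$O(m^\omega)$ over large fields by Pernet and Storjohann \cite{PS07}, and
deterministically in $O(m^\omega)$ in \cite{NP21}. Later work treats Krylov bases
and the Frobenius form under the same hypothesis \cite{NPV24}. Villard
\cite{Vil26} recently obtained $O(m^\omega)$ without divisions, over any
commutative ring, again for $\omega>2$.

When $\MM(n)/n^2$ is merely nondecreasing, logarithms reappear. The recursive
eliminations of \cite{BH74,IMH82} have $\log n$ levels which may all have the
same cost, so they use $O(\MM(n)\log n)$ operations. Keller-Gehrig's algorithm
performs $O(\log m)$ products and eliminations, hence $O(\MM(m)\log^2m)$
operations. Villard states the bound $O(m^2\log^3m\log\log m)$ for $\omega=2$.
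The analysis of \cite{NP21} does not apply, as it needs polynomial multiplication
in $O(d^{\omega-1-\varepsilon})$ operations.

Some special cases avoid the loss. Strassen's inversion \cite{Str69} makes only
two recursive calls when no pivoting is needed, which over the reals can be
arranged by passing to $A\tr A$. The determinant algorithm of
\cite[Sec.\,4.2.2]{GJV03} makes a single recursive call on generic input. For
arbitrary matrices over general fields, we know of no earlier deterministic
bound $O(\MM(n))$ under our assumption, even for the rank or the determinant.

\subsection{A more general result: determinants in the time of elimination}

A square polynomial matrix is \emph{row reduced} if the leading coefficient
vectors of its rows are linearly independent. The degree of its determinant is
then the sum of its row degrees.

\begin{theorem}\label{thm:det}
Let $\EE(n)\ge\MM(n)$ bound the cost of elimination in dimension $n$. Assume that
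$\EE(2n)=O(\EE(n))$ and that $\EE(n)/n^\beta$ is nondecreasing for a fixed
$\beta$ with $\beta\ge2$ and $\beta>\gamma$. Let $F\in\K[x]^{m\times m}$ be row
reduced, with row degrees summing to at most $md$ for an integer $d\ge1$. Then
$\det F$ can be computed deterministically in $O(\EE(m)\PP(d))$ operations. Only
eliminations of dimension at most $6m$ are used.
\end{theorem}

Compared with \cite[Thm.\,1.2]{NP21}, the condition on polynomial multiplication
is relaxed from $\gamma<\beta-1$ to $\gamma<\beta$. Thus Karatsuba's method
suffices for $\beta=2$, and the schoolbook method for $\beta>2$.

\subsection{Approach, and existing tools}

Theorem~\ref{thm:det} builds on the kernel algorithm of Zhou, Labahn and
Storjohann \cite{ZLS12}, which alternates approximant bases with splittings of
the columns. Its transformations are invertible over $\K[x,x^{-1}]$. It therefore
reveals the determinant up to a power of $x$, without the row bases of
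\cite{LNZ17} or the third recursive call of \cite{NP21}.

With two halves of the columns, the levels of this recursion do not get cheaper
when $\beta=2$. We instead remove the columns in many narrow blocks, each of
which gives a subproblem of much smaller size. This requires uniform degrees. We
maintain them by splitting rows of large degree, as in partial linearization
\cite{GSSV12}. To ensure progress we pivot on rows of small degree; the leading
block in \cite{NP21} is chosen in a similar spirit.

\subsection{New tools: elimination without the logarithm}

\begin{theorem}\label{thm:elim}
Assume that $\MM(n)/n^2$ is nondecreasing. Elimination in dimension $n$ can be
performed deterministically in
\begin{enumerate}[(i)]
\item $O(\MM(n))$ operations, if $m\ge n/6$ distinct nonzero elements of $\K$ are given;
\item $O(\MM(n)\log\log(4n))$ operations, over any field;
\item $O(\MM(n))$ operations, over any field and without polynomial arithmetic,
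if $\MM(n)/n^\beta$ is nondecreasing for some fixed $\beta>2$.
\end{enumerate}
\end{theorem}

Item (iii) is classical. For (i), we encode $A$ by the matrix
\[
T_{ij}=\sum_{a,b}A_{ab}\,\zeta^{ia+jb}\,t^{a+b},
\]
where $\zeta$ has large multiplicative order. This encoding comes from rank
extractors and rank-metric codes \cite{GR08,Roth91,FS12}. Forbes and Shpilka
\cite{FS12} use it to recover a matrix of rank $r$ one antidiagonal at a time, in
$O(rn^2+r^3n)$ operations.

The matrix $T$ is Toeplitz up to the substitution $t\mapsto\zeta t$, and its
pivots appear in leading principal blocks in order of increasing valuation. Our
contribution is a recursion on this valuation. We divide its range into $s$
intervals. The pivots of one interval are found from a subproblem whose precision
is $s$ times smaller, and the dimensions of all subproblems add up to $O(n)$.
Their total size is therefore a fraction $O(1/s)$ of the original size.

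The recursion uses twisted versions of known tools: displacement generators
\cite{Morf80,BA80}, their lifting and compression \cite{Pan01}, and the
multiplication of operators through matrix products \cite{vdH02,BBH12}.

\subsection{Perspectives}

The main open point is the factor $\log\log m$ over small fields. A field with
$q\le m$ elements has an extension with more than $m$ and at most $qm$ elements.
If the multiplication subroutine remains valid over extensions, as bilinear
algorithms do, then Theorem~\ref{thm:main}(i) gives $O(\MM(m))$ operations on
elements of $O(\log m)$ bits. These are not operations in $\K$, however. Also,
our constants are very large, and we make no claim of practical efficiency.

\section{Preliminaries on polynomial matrices}\label{sec:prelim}

\subsection{Weights and leading matrices}

For a tuple $w$ of integers, $|w|$ is the sum of its entries. Adding an integer
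to a tuple means adding it to each entry. A matrix $N$ over $\K[x]$ has
\emph{type} $(u,w)$ if $\deg N_{ij}\le u_i-w_j$ for all $i,j$. Its \emph{leading
matrix} $\lm(N)$, for this type, has as entry $(i,j)$ the coefficient of
$x^{u_i-w_j}$ in $N_{ij}$. The product of matrices of types $(u,w)$ and $(w,z)$
has type $(u,z)$, and leading matrices multiply.

We call $N$ \emph{reduced} if $\lm(N)$ has full row rank. In the usual
terminology, $N$ is $w$-reduced with $w$-row degree $u$. Products of reduced
matrices are reduced. If some square submatrix of $\lm(N)$ using all rows is
invertible, a nonzero term of its determinant gives a bijection $\pi$ from the
rows to the columns of that submatrix with
\begin{equation}\label{eq:match}
u_i\ge w_{\pi(i)}\quad\text{for all } i.
\end{equation}

\subsection{Basic subroutines and their complexity}

In this section and the next, $\EE$ is as in Theorem~\ref{thm:det}.

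\begin{lemma}\label{lem:product}
Let $u,w,z$ be nonnegative tuples of lengths $O(n)$ and sums $O(nd)$. Matrices
$A$ of type $(u,w)$ and $B$ of type $(w,z)$ can be multiplied in
$O(\MM(n)\PP(d))$ operations.
\end{lemma}
\begin{proof}
Let $E_w$ be block diagonal, with $i$th block the row
$(1,x^d,\ldots,x^{d\lfloor w_i/d\rfloor})$. It has $O(n)$ columns. Row $i$ of $B$
has degree at most $w_i$, so $B=E_w\bar B$ with $\deg\bar B<d$. Row $i$ of $AE_w$
has degree at most $u_i$, so $AE_w=E_u\bar A$ with $\deg\bar A<d$. Both $\bar A$
and $\bar B$ are obtained by copying coefficients. Then $AB=E_u(\bar A\bar B)$
takes one product in dimension $O(n)$ and degree $d$, and $O(n^2d)$ additions.
\end{proof}

An \emph{approximant} of $F$ at order $\sigma$ is a row $p$ with
$pF\equiv0\bmod x^\sigma$. The next lemma is the algorithm \textsc{PM-Basis} of
\cite{GJV03}, which we recall in order to express its cost through $\EE$.

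\begin{lemma}\label{lem:approx}
Let $F\in\K[x]^{n\times c}$ with $c\le n$, let $w\in\mathbb Z^n$ and let
$\sigma\ge1$. In $O(\EE(n)\PP(\sigma))$ operations one can compute a tuple $u$ and
a basis $M$ of the approximants of $F$ at order $\sigma$, such that $M$ is reduced
of type $(u,w)$, $\det M$ is a nonzero monomial, and $|u|\le|w|+c\sigma$.
\end{lemma}
\begin{proof}
For $\sigma=1$, sort the rows by nondecreasing $w_i$ and let $I$ be the row rank
profile of $F(0)$. For $i\in I$, row $i$ of $M$ is $x$ times the $i$th unit
vector, and $u_i=w_i+1$. For $i\notin I$, it is the relation expressing row $i$ of
$F(0)$ through the earlier rows in $I$, and $u_i=w_i$. This is a basis, and
$\lm(M)$ is unit lower triangular.

For $\sigma>1$, compute a basis $M'$ of type $(u',w)$ at order
$\sigma'=\lceil\sigma/2\rceil$. Then compute a basis $M''$ of type $(u,u')$ for
$x^{-\sigma'}M'F$ at order $\sigma-\sigma'$, and return $M''M'$. A basis at order
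$\sigma$ has degree at most $\sigma$ and depends only on $F\bmod x^\sigma$. The
cost is that of $\sigma$ eliminations and of a binary recursion of products.
\end{proof}

\section{Determinant algorithm for reduced matrices}\label{sec:det}

This section proves Theorem~\ref{thm:det} and, granting Theorem~\ref{thm:elim},
deduces Theorem~\ref{thm:main}.

An \emph{instance} is a pair $(F,w)$ where $w$ is nonnegative, $F$ has type
$(w,0)$, and $\lm(F)$ has full column rank. We call $w_i$ the \emph{weight} of row
$i$. Let $\Delta(F)$ be the monic gcd of the maximal minors of $F$, with all
factors $x$ removed. It has degree at most $|w|$. A \emph{solution} of the
instance is a triple $(N,u,\Delta(F))$, where $N$ is a basis of the left kernel of
$F$, $N$ is reduced of type $(u,w)$, and $|u|\le|w|$. Note that $u$ is
nonnegative. If $F$ has no columns, then $(I,w,1)$ is a solution.

\subsection{Three transformations of instances}

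\begin{lemma}[Splitting the columns]\label{lem:columns}
Let $([F_1\;F_2],w)$ be an instance and let $(N,u,\Delta_1)$ solve $(F_1,w)$. Then
$(NF_2,u)$ is an instance. If $(N',u',\Delta_2)$ solves it, then
$(N'N,u',\Delta_1\Delta_2)$ solves $([F_1\;F_2],w)$.
\end{lemma}
\begin{proof}
We have $\lm(N)\lm(F_1)=0$. Comparing ranks shows that
\begin{equation}\label{eq:lmker}
\text{the right kernel of $\lm(N)$ is the column space of $\lm(F_1)$.}
\end{equation}
Hence $\lm(N)\lm(F_2)$ has full column rank. The product $N'N$ is a reduced kernel
basis of $[F_1\;F_2]$, and $|u'|\le|u|\le|w|$.

Choose a unimodular $U$ such that $UF_1$ consists of a square matrix $H$ above
zero rows. The last rows of $U$ form a kernel basis of $F_1$, so we may take them
to be $N$. Then
$U[F_1\;F_2]=\left[\begin{smallmatrix}H&*\\0&NF_2\end{smallmatrix}\right]$. Every
nonzero maximal minor of this matrix uses all rows of $H$, which gives
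$\Delta([F_1\;F_2])=\Delta_1\Delta_2$.
\end{proof}

\begin{lemma}[Discarding rows]\label{lem:thin}
Let $(F,w)$ be an instance with $c$ columns, and let $M,u$ be given by
Lemma~\ref{lem:approx} at order $\sigma$. Let $M_0$ consist of the rows of $M$
that annihilate $F$, and $M_1$ of the others. Split $u$ into $u^0,u^1$
accordingly. Put $G=x^{-\sigma}M_1F$ and $z=u^1-\sigma$. Then $(G,z)$ is an
instance. If $(N,y,\Delta)$ solves it, then
\[
\left(\begin{bmatrix}M_0\\NM_1\end{bmatrix},\;(u^0,\,y+\sigma),\;\Delta\right)
\]
solves $(F,w)$. Moreover,
\begin{enumerate}[(a)]
\item if all weights are at most $\delta$ and $\sigma=2\delta$, then $G$ has at
most $2c$ rows and $|z|\le c\delta$;
\item if $\sigma>|w|$, then $G$ is square.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $G$ has type $(z,0)$ and no zero row, so $z$ is nonnegative. Up to zero
rows, $\lm(G)$ equals $\lm(M)\lm(F)$, which has rank $c$. Thus $(G,z)$ is an
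instance, with $g\ge c$ rows.

As $M$ is invertible over $\K[x,x^{-1}]$, we have $\Delta(F)=\Delta(G)$. A kernel
vector of $F$ is an approximant, so it is $p_0M_0+p_1M_1$ with $p_1G=0$. The
displayed matrix is therefore a kernel basis, and it is a product of reduced
matrices. The sum of its weights is
\[
|u^0|+|y|+(g-c)\sigma\le|u^0|+|z|+(g-c)\sigma=|u|-c\sigma\le|w|.
\]

For (a), apply \eqref{eq:match} to $M$. The nonnegative numbers $u_i-w_{\pi(i)}$
sum to at most $2c\delta$. Those belonging to $M_1$ sum to at least $|z|+g\delta$.
Hence $|z|+g\delta\le2c\delta$, and both bounds follow. For (b), we have
$g\sigma\le|u|\le|w|+c\sigma<(c+1)\sigma$.
\end{proof}

For an integer $\theta\ge1$, put $\Psi(w)=\sum_i\max(1,w_i/\theta)$. This
quantity bounds the number of rows, and will measure the progress of the
algorithm.

\begin{lemma}[Splitting the rows]\label{lem:rows}
Without arithmetic operations, an instance $(F,w)$ can be turned into an instance
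$(F',w')$ whose weights are less than $2\theta$, with $|w'|=|w|$ and
$\Psi(w')=\Psi(w)$. Deleting suitable columns of the kernel basis turns a solution
of $(F',w')$ into one of $(F,w)$.
\end{lemma}
\begin{proof}
We repeat the following step. Write a row of weight $w_i\ge2\theta$ as
$f=f'+x^\theta f''$ with $\deg f'<\theta$. Append a zero column to the matrix, and
replace this row by the two rows $(f',x^\theta)$ and $(f'',-1)$, with weights
$\theta$ and $w_i-\theta$. This preserves $|w|$ and $\Psi(w)$. The two leading
rows are $(0,1)$ and $(\lm(f),0)$, so we obtain an instance.

Adding $x^\theta$ times the second row to the first gives $(f,0)$, and leaves $-1$
as the only nonzero entry of the new column. Thus $\Delta$ is unchanged. The new
kernel vectors are the old ones with the entry $p_i$ replaced by
$(p_i,x^\theta p_i)$. Their weighted degrees are $\deg p_i+\theta$ and
$\deg p_i+w_i$. So a kernel basis has type $(u,w)$ exactly when its image has type
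$(u,w')$, and the leading matrices differ by a zero column.
\end{proof}

\subsection{Algorithm and correctness}

Algorithm~\ref{alg:kernel} depends on a constant $\lambda\ge8$, a power of $2$
chosen in Section~\ref{sec:cost}.

\begin{algorithm}[ht]
\caption{\textsc{Kernel}$(F,w,n,d)$}\label{alg:kernel}
\begin{algorithmic}[1]
\Require a power $n$ of $2$, an integer $d\ge1$, and an instance $(F,w)$ with at
most $2n$ rows and $|w|\le nd$.
\Ensure a solution of $(F,w)$.
\If{$n<\lambda^3$}
  \State apply Lemma~\ref{lem:thin} at order $nd+1$, compute $\det G$, and
  \Return $(M_0,u^0,\Delta(G))$
\EndIf
\State $k\gets n/\lambda^3$; $\theta\gets\lambda d$
\While{$F$ has at least one column}
  \State apply Lemma~\ref{lem:rows}, so that all weights are less than $2\theta$
  \State call a row \emph{light} if its weight is at most $\theta/2$
  \If{some $k$ columns of $\lm(F)$ are independent on the light rows}\label{st:test}
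    \State let $F_1$ be these columns of $F$ and $F_2$ the others; $n'\gets k$
  \Else
    \State let $F_1=F$ and let $F_2$ be empty; $n'\gets4n/\lambda$
  \EndIf
  \State form $(G,z)$ from $(F_1,w)$ by Lemma~\ref{lem:thin} at order $4\theta$
  \State call \textsc{Kernel}$(G,z,n',2\theta)$ and deduce a solution
  $(N,u,\Delta(F_1))$ of $(F_1,w)$
  \State $(F,w)\gets(NF_2,u)$
\EndWhile
\State \Return the solution obtained by unwinding Lemmas~\ref{lem:columns}
and~\ref{lem:rows}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:kernel}
Algorithm~\ref{alg:kernel} is correct. Throughout the loop, $F$ has at most $3n$
rows and $|w|\le nd$. The test at Step~\ref{st:test} succeeds at most
$6\lambda^3$ times and fails at most once.
\end{proposition}
\begin{proof}
The base case follows from Lemma~\ref{lem:thin}(b). In the loop, $|w|$ never
increases. Initially $\Psi(w)\le2n+nd/\theta\le3n$.

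Suppose that the test succeeds, and let $I$ be a set of $k$ light rows on which
$\lm(F_1)$ is invertible. By \eqref{eq:lmker}, the columns of $\lm(N)$ outside $I$
form an invertible matrix. So \eqref{eq:match} gives a bijection $\pi$ onto the
complement of $I$, and
\[
\sum_i(u_i-w_{\pi(i)})=|u|-|w|+\sum_{i\in I}w_i\le k\theta/2 .
\]
The terms on the left are nonnegative, and each row of $I$ contributes $1$ to
$\Psi(w)$. Hence $\Psi(u)\le\Psi(w)-k+k/2$. Thus $\Psi$ never exceeds $3n$, and the
test succeeds at most $6n/k=6\lambda^3$ times.

If the test fails, the loop ends after this iteration. At most
$2nd/\theta=2n/\lambda$ rows are not light. The number of columns of $F$, which is
the rank of $\lm(F)$, is then at most $k+2n/\lambda\le4n/\lambda$.

In both cases $F_1$ has at most $n'<n$ columns. Lemma~\ref{lem:thin}(a), with
$\delta=2\theta$, shows that the recursive call has valid input. Correctness
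follows by induction from the three lemmas.
\end{proof}

\subsection{Complexity analysis}\label{sec:cost}

Let $\mathcal C(n,d)$ be the worst-case cost of Algorithm~\ref{alg:kernel}. In the
base case the dimensions are bounded and the degrees are $O(d)$, so the cost is
$O(\PP(d))$.

Otherwise the number of iterations is bounded. Outside its recursive call, an
iteration uses one elimination for Step~\ref{st:test}, and one approximant basis
at order $O(d)$ with at most $3n$ rows. It also uses $O(1)$ matrix products,
including those of the final unwinding, and Lemma~\ref{lem:product} applies to all
of them. The polynomials $\Delta$ have degree at most $nd$ and are multiplied in
$O(\PP(nd))\subseteq O(n^2\PP(d))$ operations. Therefore
\[
\mathcal C(n,d)\le6\lambda^3\,\mathcal C(n/\lambda^3,2\lambda d)
+\mathcal C(4n/\lambda,2\lambda d)+\kappa\,\EE(n)\PP(d),
\]
where $\kappa$ depends on $\lambda$ and is taken large enough to cover the base
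case. Substituting $\EE(\cdot)\PP(\cdot)$ for $\mathcal C$ in the two recursive
terms gives at most $\EE(n)\PP(d)$ times
\[
c_0(2\lambda)^\gamma\bigl(6\lambda^{3-3\beta}+(4/\lambda)^\beta\bigr).
\]
This tends to $0$ as $\lambda$ grows, since $\gamma\le2\le\beta$ and
$\gamma<\beta$. Fix $\lambda$ so that it is at most $1/2$. By induction,
$\mathcal C(n,d)\le2\kappa\,\EE(n)\PP(d)$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $w$ be the row degrees of $F$, and let $n$ be the power of $2$ with
$m\le n<2m$. Algorithm~\ref{alg:kernel} returns $\Delta(F)$, using eliminations of
dimension at most $3n\le6m$. We have
\[
\det F=\det(\lm(F))\;x^{|w|-\deg\Delta(F)}\,\Delta(F).
\]
The same computation for $xI-\lm(F)$, whose leading matrix is the identity, gives
the characteristic polynomial of $\lm(F)$, and hence the constant $\det(\lm(F))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
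Apply Theorem~\ref{thm:det} to $xI-A$ with $d=1$, taking $\EE$ from the
corresponding item of Theorem~\ref{thm:elim}. Use Karatsuba's method and $\beta=2$
for (i) and (ii), and the schoolbook method for (iii).
\end{proof}

\section{Elimination over all fields: from tiles to the full matrix}\label{sec:tiles}

A \emph{partial elimination} of $A$ with bound $r$ returns $I$, $J$ and
$A_{I,J}^{-1}$, where $I$ is a subset of the row rank profile and has
$\min(r,\rk A)$ elements. Let $Q(n,r)$ be its cost for dimension at most $n$ and
bound at most $r$. Searching for the first nonzero row gives $Q(n,1)=O(n^2)$.

\begin{lemma}\label{lem:tiles}
For positive integers $b$ and $r'$,
\[
Q(n,r)\le\bigl(\lceil n/b\rceil^2+\lceil r/r'\rceil\bigr)
\bigl(Q(b,r')+O(\MM(\max(b,r)))\bigr).
\]
\end{lemma}
\begin{proof}
We maintain $I$, $J$ and $A_{I,J}^{-1}$, starting from empty sets. The residual
$R=A-A_{*,J}A_{I,J}^{-1}A_{I,*}$ is never formed in full. Cut the matrix into
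$b\times b$ tiles and visit them row by row, from left to right.

Compute the current tile of $R$, and run a partial elimination on it with bound
$\min(r',r-\#I)$. Add the returned indices to $I$ and $J$, and update the inverse
by the block inversion formula. Apart from the call, this takes $O(1)$ products in
dimension $\max(b,r)$. Stop if $\#I=r$. If the call returned fewer pivots than its
bound, the current tile of the new residual is zero, and we move to the next tile.
Otherwise we repeat on the same tile. The number of calls is as stated.

The residual stays zero on the tiles already left. Indeed, the new pivot columns of
$R$ vanish above the current tile, and the new pivot rows vanish to its left. So if
all tiles are left, then $\#I=\rk A$.

Finally, the row rank profile of a matrix is the set of positions of first nonzero
entries of vectors in its column space. The columns of $R$ lie in the column space
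of $A$ and vanish above the current tile. Hence every index added to $I$ belongs to
the row rank profile of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elim}(ii) and (iii)]
For (iii), fix an integer $c$ with $c^2+c<c^\beta$, and pad $n$ to a power of $c$.
Taking $r=n$ and $b=r'=n/c$ gives
$Q(n,n)\le(c^2+c)\,Q(n/c,n/c)+O(\MM(n))$, which solves to $O(\MM(n))$.

For (ii), let $n$ be a power of $2$ and put $q(n,e)=Q(n,\max(1,n/2^e))/n^2$. If
$n\le2^e$, then $q(n,e)=O(1)$. Otherwise take $b=r=n/2^e$, $e'=\lfloor3e/2\rfloor$
and $r'=\max(1,b/2^{e'})$. There are at most $4^e+2^{e'}$ calls, so
\[
q(n,e)\le(1+2^{-e/2})\bigl(q(b,e')+O(\MM(b)/b^2)\bigr).
\]
Starting from $e=2$, the values of $e$ grow geometrically. The recursion has
$O(\log\log(4n))$ levels, and the product of the factors $1+2^{-e/2}$ is bounded.
Since $\MM(b)/b^2\le\MM(n)/n^2$, we obtain $Q(n,n/4)=O(\MM(n)\log\log(4n))$. Padding
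a matrix with zeros to at least four times its dimension completes the proof.
\end{proof}

\section{Elimination over large fields: from dense to structured}\label{sec:large}

This section proves Theorem~\ref{thm:elim}(i). Fix $n$ and a nonzero $\zeta\in\K$
whose multiplicative order is at least $2n$, possibly infinite. Indices now start at
$0$, and $\gamma=\log3$.

Let $\LL=\K((t))$. We write $v(X)$ for the least $t$-adic valuation of an entry of
$X$, with $v(X)=\infty$ if $X$ is zero or empty. We call $X$ \emph{integral} if
$v(X)\ge0$, and write $X\equiv Y\bmod t^e$ if $v(X-Y)\ge e$. For integral $X$ and
$e\ge0$, let $\nu_e(X)$ be the least rank of a matrix congruent to $X$ modulo $t^e$.
This is the number of Smith invariants of $X$ over $\K[[t]]$ that have valuation
less than $e$.

The leading $j\times j$ block of $X$ is $X^{[j]}$. If it is invertible, its Schur
complement in $X$ is $\Sch_j(X)$.

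\subsection{Twisted displacement}

Let $\varphi$ be the automorphism $t\mapsto\zeta t$ of $\LL$, applied entrywise to
matrices. Let $Z$ denote the matrix with ones just below the diagonal and zeros
elsewhere, in the dimension required by the context. Define
\[
\nabla X=X-Z\varphi(X)Z\tr,\qquad\text{so that}\qquad
X=\sum_{k\ge0}Z^k\varphi^k(\nabla X)(Z\tr)^k .
\]
The map $\nabla$ is $\K$-linear and bijective. It preserves $v$, and it commutes
with transposition and with taking leading blocks. The \emph{displacement rank} of
$X$ is $\rk\nabla X$. A \emph{generator} of length $\rho$ is a pair $(G,H)$ of
matrices with $\rho$ columns such that $\nabla X=GH\tr$.

Multiplication by $t$ does not commute with $\nabla$. We use instead the matrix
$\tau=t\diag(1,\zeta,\zeta^2,\ldots)$. Since $Z\varphi(\tau)=\tau Z$, we have
$\nabla(\tau^eX)=\tau^e\nabla X$ for every integer $e$.

\begin{lemma}\label{lem:rank}
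Let $T$ be square, of displacement rank $\rho$. If $T^{[j]}$ is invertible, then
$\Sch_j(T)$ has displacement rank at most $\rho$. If $T$ has an inverse $W$, then
\begin{equation}\label{eq:inverse}
\nabla W=W\mathbf e_0\mathbf e_0\tr
-W\bigl((\nabla T)Z-Z\varphi(T)\mathbf e_*\mathbf e_*\tr\bigr)\varphi(W)Z\tr,
\end{equation}
where $\mathbf e_0$ and $\mathbf e_*$ are the first and last unit vectors. In
particular, $W$ has displacement rank at most $\rho+2$.
\end{lemma}
\begin{proof}
Let $S=\Sch_j(T)$ and $Y=T-\diag(0,S)$, which has rank $j$. As
$\nabla\diag(0,S)=\diag(0,\nabla S)$, we get
\[
Y+\diag(0,\nabla S)=\nabla T+Z\varphi(Y)Z\tr .
\]
The left side has leading block $T^{[j]}$ with Schur complement $\nabla S$, so its
rank is $j+\rk\nabla S$. The right side has rank at most $\rho+j$.

Since $Z\tr Z=I-\mathbf e_*\mathbf e_*\tr$, the parenthesis in \eqref{eq:inverse}
equals $TZ-Z\varphi(T)$. Its product with $W$ on the left and $\varphi(W)$ on the
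right is $Z\varphi(W)-WZ$. Now use $ZZ\tr=I-\mathbf e_0\mathbf e_0\tr$.
\end{proof}

\subsection{Computing with generators}

Let $1\le p\le B$, and consider matrices over $\LL$ with dimensions at most
$\min(B,n)$. A vector is \emph{short} if its entries are Laurent polynomials in $t$
whose exponents have absolute value $O(p)$. A matrix is \emph{structured} if it is
given by a generator of length $O(1)$ with short columns. Our unit of cost is
\[
\Phi(p,B)=\MM(p)\,(B/p)^\gamma\ \ge\ \max(pB,B^\gamma).
\]

\begin{lemma}\label{lem:arith}
The product of a structured matrix and a short vector costs $O(\Phi(p,B))$
operations. Within the same bound, one can compute in structured form the sum or the
product of two structured matrices, a contiguous block of a structured matrix, or a
matrix assembled from $O(1)$ structured blocks.
\end{lemma}
\begin{proof}
\emph{Reduction to skew products.} By padding the generator, we may assume that the
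matrix is $N\times N$. It is a sum of $O(1)$ terms $\mathcal L(g)\mathcal L(h)\tr$,
where $\mathcal L(g)$ is lower triangular with entry $\varphi^k(g_{i-k})$ at $(i,k)$.
Consider the ring $\LL[\partial]$ with the rule $\partial f=\varphi(f)\partial$, and
put $a(\partial)=\sum_ia_i\partial^i$ for a vector $a$. Entry $i$ of
$\mathcal L(g)a$ is the coefficient of $\partial^i$ in $a(\partial)g(\partial)$.
Entry $k$ of $\mathcal L(h)\tr a$ is the coefficient of $\partial^{N-1+k}$ in
$a(\partial)\sum_l\varphi^{-l}(h_l)\partial^{N-1-l}$.

\emph{Skew products.} After multiplying by powers of $t$ on the outer sides, we must
compute $c=ab$, where $a=\sum_lt^la_l(\partial)$ and $b=\sum_lt^lb_l(\partial)$. Here
$0\le l\le O(p)$, and $a_l,b_l\in\K[\partial]$ have degree less than $N$. With the
same notation for $c$,
\[
c_l(\zeta^i)=\sum_ha_{l-h}(\zeta^{i+h})\,b_h(\zeta^i).
\]
Place $a_l(\zeta^i)$ at position $(i+l,i)$ of a matrix, and do likewise for $b$ and
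$c$. For $i\le2N-2$, the identity is then a product of band matrices of dimension
$O(B)$ and bandwidth $O(p)$. It costs $O(\MM(p)B/p)$ operations.

It remains to evaluate and interpolate $O(p)$ polynomials at $O(B)$ consecutive
powers of $\zeta$. Both maps factor into $O(1)$ diagonal, Toeplitz and Hankel matrices
(see \cite{BoSc05}). Explicitly, with $f_i=\prod_{h=1}^i(\zeta^h-1)$,
\[
\zeta^{ik}=\zeta^{-\binom i2}\zeta^{\binom{i+k}2}\zeta^{-\binom k2},\qquad
\zeta^{ik}=\sum_{h\le\min(i,k)}\frac{f_i}{f_{i-h}}\cdot
\frac{\zeta^{\binom h2}}{f_h}\cdot\frac{f_k}{f_{k-h}} .
\]
The first identity handles evaluation. The second holds for $i,k\le2N-2$, where the
$f_i$ are nonzero. It handles interpolation after one power series inversion, of cost
$O(B^\gamma)$. A Toeplitz matrix of dimension $O(B)$ is block Toeplitz with
$p\times p$ blocks. Applying it to $O(p)$ vectors thus takes $O(1)$ products of
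$p\times p$ polynomial matrices of degree $O(B/p)$. By Karatsuba's method, this costs
$O(\Phi(p,B))$. Hankel matrices are treated by reversing the columns.

\emph{Other operations.} For a sum, concatenate the generators. For a product, use
\[
\nabla(XY)=(\nabla X)Y+Z\varphi(X)Z\tr\,\nabla Y
-Z\varphi(X\mathbf e_*)\varphi(\mathbf e_*\tr Y)Z\tr,
\]
which takes $O(1)$ products with short vectors. The displacement of a contiguous block
agrees with the corresponding block of the displacement, except in its first row and
column. To extract or assemble blocks it therefore suffices to correct $O(1)$ rows and
columns. The corrections are obtained from products with unit vectors.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $X$ be structured. One can compute $v(X)$ in $O(\Phi(p,B))$ operations. Suppose
that $X$ is integral and congruent modulo $t^e$ to a matrix of displacement rank at
most $\rho$, where $1\le e\le O(p)$. Within the same bound one can compute a generator
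of length $\rho$, with entries in $\K[t]$ of degree less than $e$, for a matrix
congruent to $X$ modulo $t^e$.
\end{lemma}
\begin{proof}
Let $\nabla X=GH\tr$. Divide a nonzero column of $G$ by one of its entries of least
valuation. Use it to clear the row of that entry in the remaining columns, and
continue with these, discarding zero columns. This gives $G=G_1U$ over $\K(t)$, where
$G_1$ is integral and has full column rank modulo $t$. In the same way, write
$H=H_1U'$.

The matrix $U(U')\tr$ has bounded size. Pivoting on entries of least valuation
factors it as $P_1\diag(t^{e_i})P_2\tr$, where $P_1$ and $P_2$ are integral and have
full column rank modulo $t$. Then
\[
\nabla X=(G_1P_1)\diag(t^{e_i})(H_1P_2)\tr,
\]
and the outer factors are again integral, of full column rank modulo $t$. Hence
$v(X)=\min_ie_i$. If $X$ is integral, the $t^{e_i}$ are the nonzero Smith invariants
of $\nabla X$. By hypothesis $\nu_e(\nabla X)\le\rho$, so at most $\rho$ of the $e_i$
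are less than $e$. We keep the corresponding columns, absorb $t^{e_i}$ into one
factor, and truncate modulo $t^e$.

Store each column with a common denominator. The procedure performs $O(1)$ operations
on fractions of degree $O(p)$, and $O(1)$ series inversions to precision $O(p)$, each
in $O(p^2)$. It also multiplies $O(1)$ columns by a polynomial of degree $O(p)$. Each
such step is the product of a $B\times O(p)$ matrix by an $O(p)\times O(p)$ matrix
over $\K$.
\end{proof}

At the bottom of the recursion we meet ordinary Toeplitz-like matrices. Khichane and
Neiger \cite{KN26} treat such systems deterministically in much greater generality.
The following simple case is enough here.

\begin{lemma}\label{lem:base}
Let $T\in\K^{N\times N}$ be given by a generator of length $2$ over $\K$. In
$O(N^\gamma)$ operations one can compute its rank and, if it is invertible, a
generator of length $4$ for its inverse.
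\end{lemma}
\begin{proof}
Write $T=\sum_{i=1,2}\mathcal L(g_i)\mathcal L(h_i)\tr$. Identify vectors with
polynomials of degree less than $N$, and put $\tilde h_i=x^{N-1}h_i(1/x)$. Then
$\mathcal L(h_i)\tr a$ is the quotient of $\tilde h_ia$ by $x^{N-1}$. Fix a vector $b$.
The equation $Ta=cb$, in the unknowns $a\in\K^N$ and $c\in\K$, is equivalent to
\[
\tilde h_ia-y_i-x^{N-1}z_i\equiv0\quad(i=1,2),\qquad
x^N(g_1z_1+g_2z_2-cb)\equiv0\pmod{x^{2N}},
\]
with uniquely determined $y_i$ and $z_i$ of degrees at most $N-2$ and $N-1$.

The solutions $(a,y_1,y_2,z_1,z_2,c)$ are thus the approximants of type $(0,w)$ of a
$6\times3$ matrix, where $-w$ lists the degree bounds. Lemma~\ref{lem:approx} gives a
reduced basis $M$ of type $(u,w)$ in $O(N^\gamma)$ operations. Since $M$ is reduced,
the vectors $x^hM_{i,*}$ with $0\le h\le-u_i$ form a $\K$-basis of the solutions. For
$b=0$, their number is $N-\rk T+1$, which gives the rank. If $T$ is invertible, one of
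them has $c\ne0$. It must have $h=0$, and it gives $T^{-1}b$. Systems with $T\tr$ are
solved in the same way, and \eqref{eq:inverse} requires only $O(1)$ systems.
\end{proof}

\subsection{Cuts}

Let $T$ be square and integral, and let $e\ge0$. An index $j\ge0$ is an
\emph{$e$-cut} of $T$ if $T^{[j]}$ is invertible and
\[
v\bigl((T^{[j]})^{-1}\bigr)>-e,\qquad v(\Sch_j(T))\ge e .
\]
The index $0$ is always a $0$-cut. We call $T$ \emph{$p$-regular} if it has an $e$-cut
for every $e\le p$.

\begin{lemma}\label{lem:cuts}
Let $j$ be an $e$-cut of $T$.
\begin{enumerate}[(a)]
\item We have $j=\nu_e(T)$. Hence cuts are unique, and nondecreasing in $e$.
\item If $j+j'$ is an $(e+e')$-cut of $T$, with $e'\ge0$, then $j'$ is an $e'$-cut of
$\tau^{-e}\Sch_j(T)$.
\item The index $j$ is an $e$-cut of $T^{[N']}$ for every $N'\ge j$, and of every
$T'\equiv T\bmod t^{3e}$.
\end{enumerate}
\end{lemma}
\begin{proof}
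The geometric series shows that
\begin{equation}\label{eq:perturb}
v(X^{-1})>-e\ \text{ and }\ X'\equiv X\bmod t^e\quad\Longrightarrow\quad
X'\text{ is invertible and }v(X'^{-1})>-e .
\end{equation}
So every matrix congruent to $T$ modulo $t^e$ has rank at least $j$. One of them,
$T-\diag(0,\Sch_j(T))$, has rank $j$. This proves (a).

For (b), let $S=\Sch_j(T)$. The inverse of $S^{[j']}$ is the trailing block of
$(T^{[j+j']})^{-1}$, and $\Sch_{j'}(S)=\Sch_{j+j'}(T)$. It remains to note that $\tau$
is $t$ times an invertible constant diagonal matrix.

The first claim of (c) is immediate. For the second, \eqref{eq:perturb} applies to the
leading blocks $X$ of $T$ and $X'$ of $T'$. The identity
$X^{-1}-X'^{-1}=X^{-1}(X'-X)X'^{-1}$ shows that their inverses agree modulo $t^e$. All
other blocks are integral and agree modulo $t^{3e}$, so the Schur complements agree
modulo $t^e$.
\end{proof}

\subsection{Computing a cut}

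Let $s=2^{13}$. Algorithm~\ref{alg:cut} reaches the $p$-cut in $s$ stages. The number
of new pivots in a stage is unknown, so it tries leading blocks of doubling dimension
and checks each answer against the whole matrix. A block that is too small need not be
regular. For this reason the algorithm accepts any input, and bounds its own work by a
budget.

\begin{algorithm}[ht]
\caption{\textsc{Cut}$(T,p)$}\label{alg:cut}
\begin{algorithmic}[1]
\Require a power $p$ of $s$, and a square matrix $T$ of dimension $N\le n$, given by a
generator of length $2$ over $\K[t]$ of degree less than $3p$.
\Ensure \textsf{fail}, or a $p$-cut $j$ of $T$ and a matrix
$W\equiv(T^{[j]})^{-1}\bmod t^p$, given by a generator of length $4$ with exponents in
$[-p,2p)$.
\If{$p=1$}
  \State $j\gets\rk T(0)$
  \State \Return $(j,\,T^{[j]}(0)^{-1})$ if this inverse exists, and \textsf{fail} otherwise
\EndIf
\State $B\gets\max(N,p)$; $q\gets p/s$; $b\gets\lceil B/s\rceil$; $j\gets0$;
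$\mathit{spent}\gets0$
\For{$e=0,q,2q,\ldots,p-q$} \Comment{$j$ is an $e$-cut of $T$}
  \State let $S=\tau^{-e}\Sch_j(T)$
  \State compute $S'\equiv S\bmod t^{3q}$ with a generator of length $2$ over $\K[t]$
  of degree less than $3q$\label{st:compress}
  \For{$c=b,2b,4b,\ldots$}
    \State $\mathit{spent}\gets\mathit{spent}+c$; \textbf{if} $\mathit{spent}>6B$
    \textbf{then} \Return \textsf{fail}
    \State call \textsc{Cut}$(S'^{[\min(c,N-j)]},q)$
    \If{the call returns $(j',W')$ and $j+j'$ is an $(e+q)$-cut of $T$}\label{st:check}
      \State $j\gets j+j'$ and leave the inner loop
    \EndIf
  \EndFor
\EndFor
\State compute $W$ and \Return $(j,W)$\label{st:out}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cut}
Algorithm~\ref{alg:cut} meets its specification and uses $O(\Phi(p,\max(N,p)))$
operations on every input. It does not fail if $T$ is $p$-regular.
\end{proposition}
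\begin{proof}
We use induction on $p$. An index $j$ is a $1$-cut exactly when $T^{[j]}(0)$ is
invertible and $T(0)$ has rank $j$. So the case $p=1$ follows from
Lemma~\ref{lem:base}. Let $p\ge s$. The budget allows at most $6B/b\le6s$ recursive
calls, and Step~\ref{st:check} maintains the stated invariant.

\emph{Work outside the recursive calls.} Call a matrix over $\LL$ \emph{available} if
its valuation is at least $-O(p)$ and, for every fixed $C$, a structured matrix
congruent to it modulo $t^{Cp}$ can be computed in $O(\Phi(p,B))$ operations. The input
$T$ and the matrices $W'$, once returned, are available. Availability is preserved by
the operations of Lemma~\ref{lem:arith} and by multiplication with $\tau^{\pm e}$ for
$e\le p$, since each of these loses only $O(p)$ in precision. Furthermore, let $X$ be
available and suppose that $v(I-XW')\ge q$. Then
\[
X^{-1}=W'\sum_{h\ge0}(I-XW')^h
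\]
is available, because precision $Cp$ needs only $O(Cs)$ terms.

We claim that $(T^{[j]})^{-1}$ is available at the start of each stage. This is trivial
for $j=0$. When it holds, $S$ is available. It is integral by the invariant, and has
displacement rank at most $2$ by Lemma~\ref{lem:rank}. So Lemma~\ref{lem:compress}
performs Step~\ref{st:compress}.

Suppose that a call returns $(j',W')$. Its specification gives $v(W')>-q$ and
$v(I-S'^{[j']}W')\ge q$. Since $S\equiv S'\bmod t^{3q}$, also
$v(I-S^{[j']}W')\ge q$. Hence $S^{[j']}$ is invertible, with an available inverse. The
Schur complement of $T^{[j]}$ in $T^{[j+j']}$ is $\tau^eS^{[j']}$. By the block
inversion formula, $(T^{[j+j']})^{-1}$ is available, and then so is $\Sch_{j+j'}(T)$.
This proves the claim. The two valuation conditions of Step~\ref{st:check} depend only
on these matrices modulo $t^p$, and are tested by Lemma~\ref{lem:compress}.

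At Step~\ref{st:out}, the matrix $\tau^p(T^{[j]})^{-1}$ is available and integral, and
has displacement rank at most $4$. We compress it modulo $t^{2p}$ and multiply by
$\tau^{-p}$ to obtain $W$.

The number of operations on available matrices is bounded in terms of $s$ alone. The
generators passed to and from recursive calls obey the explicit bounds of the
specification. So the constants do not grow with the depth of the recursion. The work
outside recursive calls is at most $\kappa\,\Phi(p,B)$, for an absolute constant
$\kappa$ that we take large enough to cover the base case.

\emph{Total cost.} A call charged $c$ has dimension at most $c$, and $q\le b\le c$. The
charges $c_i$ of the calls sum to at most $6B$. Therefore
\[
\sum_i\Phi(q,c_i)\le\MM(q)\,(6B/q)^\gamma\le6^\gamma s^{\gamma-2}\,\Phi(p,B)
\le\tfrac12\Phi(p,B),
\]
since $6^\gamma<18$ and $s^{\gamma-2}=(3/4)^{13}<1/42$. By induction the cost is at
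most $2\kappa\,\Phi(p,B)$.

\emph{Regular input.} Suppose that $T$ is $p$-regular. In a given stage, let $j+j'$ be
its $(e+q)$-cut. By Lemma~\ref{lem:cuts}, the matrices $S$, $S'$ and $S'^{[N']}$ for
$N'\ge j'$ are all $q$-regular, with $q$-cut $j'$. Hence the first call with $c\ge j'$
returns $j'$ and is accepted. The charges of this stage sum to at most $b+4j'$. Over
all stages they sum to at most $sb+4N\le B+s+4B\le6B$, so the budget is never exceeded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:elim}(i)}

Let $A\in\K^{n\times n}$ have rank $r$. Put $V=(\zeta^{ia})_{0\le i,a<n}$ and
$D=\diag(1,t,\ldots,t^{n-1})$, and define
\[
T=VDADV,\qquad\text{that is,}\qquad T_{ij}=\sum_{a,b}A_{ab}\,\zeta^{ia+jb}\,t^{a+b}.
\]
Since $T_{i+1,j+1}=\varphi(T_{ij})$, the matrix $\nabla T$ vanishes outside its first
row and column, where it agrees with $T$. The coefficients of the first column form the
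product of $V$ by the $n\times(2n-1)$ matrix $(A_{a,l-a})_{a,l}$. The first row is
obtained in the same way from $A\tr$. We thus get a generator of length $2$ and degree
at most $2n-2$, in $O(\MM(n))$ operations.

\begin{lemma}\label{lem:regular}
The matrix $T$ has an $e$-cut for every $e\ge0$, and this cut is $r$ for $e\ge2n-1$.
If $r<n$, let $c$ be the row formed by the first $r$ entries of row $r$ of $T$,
multiplied by $(T^{[r]})^{-1}$. Then $c$ is integral, and
\begin{equation}\label{eq:locator}
y^r-\sum_{i<r}c_i(0)\,y^i=\prod_{a\in I}(y-\zeta^a),
\end{equation}
where $I$ is the row rank profile of $A$.
\end{lemma}
\begin{proof}
We use the Bruhat decomposition $A=L\Pi U$ (see \cite{DPS17}). Here $L$ is invertible
and lower triangular, $U$ is invertible and upper triangular, and $\Pi$ is zero except
for $r$ ones in distinct rows and columns. Let $(a_h,b_h)$, for $0\le h<r$, be their
positions, ordered so that $l_h=a_h+b_h$ is nondecreasing. The $a_h$ form the row rank
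profile of $\Pi$, hence that of $A$.

We have $DAD=(DLD^{-1})(D\Pi D)(D^{-1}UD)$. The outer factors are integral, and modulo
$t$ they are the diagonals of $L$ and $U$. Therefore $T=X\diag(t^{l_h})Y$, with
integral matrices $X$ of size $n\times r$ and $Y$ of size $r\times n$ such that
\[
X_{ih}(0)=\zeta^{ia_h}L_{a_ha_h},\qquad Y_{hi}(0)=U_{b_hb_h}\zeta^{ib_h}.
\]
Modulo $t$, every leading square block of $X$ or $Y$ is a scaled Vandermonde matrix
with distinct nodes. All these blocks are thus invertible over $\K[[t]]$.

Fix $e$, and let $j$ be the number of $h$ with $l_h<e$. Let $X'$ be the first $j$
columns of $X$, and $Y'$ the first $j$ rows of $Y$. Then
\[
T\equiv X'\diag(t^{l_h})_{h<j}\,Y'\bmod t^e .
\]
By \eqref{eq:perturb}, $T^{[j]}$ has an inverse of valuation greater than $-e$. Add
integral combinations of the first $j$ rows of $T$ to its other rows, with the
coefficients that clear the other rows of $X'$. Do the same with the columns and $Y'$.
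This changes neither $T^{[j]}$ nor its Schur complement. Afterwards, all entries
outside $T^{[j]}$ have valuation at least $e$. Hence $v(\Sch_j(T))\ge e$, and $j$ is an
$e$-cut. As $l_h\le2n-2$, we have $j=r$ for $e\ge2n-1$.

Finally, $c=X_{r,*}(X^{[r]})^{-1}$ is integral. Reducing $cX^{[r]}=X_{r,*}$ modulo $t$
shows that the left side of \eqref{eq:locator} vanishes at the $r$ distinct points
$\zeta^{a_h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elim}(i)]
First suppose that $\zeta$, of order at least $2n$, is given. Let $p$ be the least
power of $s$ with $p\ge2n$. By Proposition~\ref{prop:cut} and
Lemma~\ref{lem:regular}, \textsc{Cut}$(T,p)$ returns $r$ and
$W\equiv(T^{[r]})^{-1}\bmod t^p$. Its cost is $O(\Phi(p,p))=O(\MM(n))$.

If $r=n$, then $I$ consists of all rows. Otherwise, one product of a short vector with
$W$ gives $c(0)$. Evaluating \eqref{eq:locator} at $1,\zeta,\ldots,\zeta^{n-1}$ then
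gives $I$ in $O(n^2)$ operations. The same procedure for $A\tr$ gives a set $J$ of $r$
independent columns. As $A$ has rank $r$, the matrix $A_{I,J}$ is invertible.

To invert $A_{I,J}$ we run the construction on it, so we may now assume that $A$ is
invertible. With $\mathbf 1$ the vector of ones,
\[
\bigl(VT^{-1}V\mathbf 1\bigr)_b=\bigl(D^{-1}A^{-1}D^{-1}\mathbf 1\bigr)_b
=\sum_a(A^{-1})_{ba}\,t^{-a-b}.
\]
Thus every entry of $A^{-1}$ is a coefficient, of nonpositive degree, of this single
vector. Replacing $T^{-1}$ by $W$ does not change these coefficients. We compute
$W(V\mathbf 1)$ by Lemma~\ref{lem:arith}, and multiply its $n\times O(n)$ coefficient
matrix by $V$. The total cost is $O(\MM(n))$.

Now suppose that we are given $m\ge n/6$ distinct nonzero elements. Discarding some of
them, we may take $m=\lceil n/6\rceil$. We may also assume $m\ge2$, as bounded $n$ is
trivial. Compute the first $m$ powers of each element, in $O(m^2)$ operations. Either
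one element has order at least $m$, or we learn all the orders. In the second case the
elements generate a finite, hence cyclic, subgroup of $\K^\times$. Its order $\mu\ge m$
is the least common multiple of their orders. For each prime dividing $\mu$, one of the
computed powers has as its order the largest power of that prime dividing $\mu$. The
product of these powers has order $\mu$.

In both cases we obtain $\zeta$ of order at least $m$, so the above procedure applies
in dimension $b=\lfloor m/2\rfloor$. Use Lemma~\ref{lem:tiles} with this $b$, with
$r'=b$, and with $r=n+b$, so that every call is a full elimination of a tile. This
performs elimination in dimension $n$ with $O(1)$ such calls and $O(\MM(n))$ further
operations.
\end{proof}

\end{document}
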